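# On the Exact Stepsize Condition for the Subgradient Method on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**
We determine the prescribed stepsizes $t_k$ for which the normalized subgradient method works for all real-valued convex functions on all Hadamard manifolds with sectional curvature at least $-\kappa^2$. The lower limit of the function values equals the infimum in every such problem if and only if $\sum_k \sinh(\kappa t_k)/\prod_{j\le k}\cosh(\kappa t_j)=\infty$. If this series converges while $\sum_k t_k=\infty$, then in hyperbolic space of any dimension $n\ge3$ there are a smooth convex function with a global error bound and a starting point from which the iterates go to infinity. This function is not globally Lipschitz. In particular, the stepsizes $c/\sqrt{k+1}$ always work exactly when $\kappa c\le1$. We also show that the Euclidean rule of vanishing, non-summable stepsizes is insufficient on every non-flat symmetric Hadamard manifold. For square-summable stepsizes, we give a sharp integral test on the growth of the curvature. As an application, we characterize the stepsizes that guarantee finite termination for convex feasibility problems under the Slater condition and a lower curvature bound.

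**Keywords** Subgradient method · Stepsize rules · Error bounds · Convex feasibility problem · Slater condition · Hadamard manifolds

**Mathematics Subject Classification** 65K10 · 90C25 · 49M37 · 53C20

## 1 Introduction

The subgradient method minimizes a convex function $f$ by moving a prescribed distance $t_k$ against a subgradient. Its basic theorem, due to Ermoliev, Polyak and Shor, needs only

$$t_k\to0,\qquad \sum_{k=0}^\infty t_k=\infty. \tag{1}$$

Under (1), every convex $f:\mathbb R^n\to\mathbb R$ satisfies $\liminf f(x^k)=\inf f$, and the iterates approach the solution set whenever it is non-empty and bounded; see [16] and [18, Chap. 2]. No Lipschitz constant and no distance to a solution have to be known.

Ferreira and Oliveira [11] analyzed the method on Riemannian manifolds of nonnegative curvature. Bento and Melo [3] treated convex feasibility problems in that setting and raised the question of what happens on Hadamard manifolds. Wang et al. [21] gave a partial answer by assuming a lower curvature bound. Under such a bound, square-summable, non-summable stepsizes give convergence; see Wang [20] and Ferreira et al. [10]. Complexity estimates are known on bounded domains [22], and for stepsizes tuned to the initial distance [15]. For the narrower class of functions that have Busemann subgradients, no lower curvature bound is needed [12]. Recently, Bento et al. [2] presented a counterpart of Shepilov's Euclidean convergence analysis for Hadamard manifolds with curvature bounded from below.

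Cruz Neto et al. [8] approached the question of Bento and Melo through error bounds and the Kurdyka–Łojasiewicz (KL) inequality. They stressed that the squared distance need not have a globally Lipschitz gradient, which obstructs the Euclidean proofs. They also left open whether the Slater condition implies bounded linear regularity. One would like to know whether this obstruction affects the algorithms themselves and, if it does, whether an error bound, the KL inequality or the Slater condition removes it.

The aim of this paper is to answer these questions for the subgradient method with prescribed stepsizes. When the curvature is at least $-\kappa^2$, the condition that replaces (1) is

$$\sum_{k=0}^{\infty}\frac{\sinh(\kappa t_k)}{\cosh(\kappa t_0)\cosh(\kappa t_1)\cdots\cosh(\kappa t_k)}=\infty. \tag{2}$$

Our main results are the following.

- Condition (2) is necessary and sufficient for $\liminf f(x^k)=\inf f$ to hold for all convex functions on all Hadamard manifolds with curvature at least $-\kappa^2$. It is already necessary in three-dimensional hyperbolic space, for smooth functions that have a unique minimizer, a global error bound and a global KL inequality (Theorems 4.1 and 4.2). Thus (1), a lower curvature bound and a compact solution set do not even imply that the iterates are bounded.
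- On every non-flat symmetric Hadamard manifold, some sequence satisfying (1) sends the iterates to infinity for a suitable convex function and starting point. This includes the positive definite matrices of order at least two (Theorem 4.3).
- Let $K$ be a positive non-decreasing function of the distance $r$ to a fixed point. If the curvature is at least $-K(r)^2$ and $\int^\infty dr/K=\infty$, then all square-summable, non-summable stepsizes work. If the curvature is at most $-K(r)^2$, the integral converges and the dimension is at least two, then some of them fail (Theorem 4.4).
- The same conditions govern finite termination for convex feasibility problems under the Slater condition. No sequence of stepsizes guarantees it on all Hadamard surfaces (Theorem 5.1). As a by-product, the Slater condition implies bounded linear regularity on every Hadamard manifold (Proposition 5.1).

The sufficiency of (2) is a refinement of the argument with the hyperbolic law of cosines used in [10, 20, 21]. The main contribution is its necessity. Convex functions built around a prescribed family of convex sets appear in the Euclidean counterexamples of [4, 5], and hyperbolic half-spaces are used for complexity lower bounds in [7]. The new device here is a trajectory that zigzags in a succession of orthogonal planes. Each stage imposes no constraint on the function values of the next one. Our examples are necessarily not globally Lipschitz (Remark 4.2), and we do not consider stepsizes computed from function values.

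The paper is organized as follows. Section 2 fixes the notation, and Sect. 3 contains the auxiliary results. The theorems on stepsizes are proved in Sect. 4 and applied to convex feasibility in Sect. 5. Section 6 concludes.

## 2 Notation and Basic Concepts

The facts recalled in this section can be found in [6, 17, 19].

### 2.1 Hadamard Manifolds

Throughout, $M$ is a finite-dimensional Hadamard manifold, $\sec$ is its sectional curvature and $B(p,\delta)$ is a closed ball. Convex functions are real-valued, hence continuous. A vector $s\in T_xM$ belongs to the subdifferential $\partial f(x)$ if $f(y)\ge f(x)+\langle s,\exp_x^{-1}y\rangle$ for all $y\in M$. We write $[f\le\lambda]$ for a sublevel set, and similarly for other inequalities.

If $C$ is closed and convex, then $\operatorname{dist}(\cdot,C)$ is convex. It is differentiable outside $C$, and its gradient is the unit vector pointing away from the projection onto $C$.

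Suppose that $\sec\ge-\kappa^2$, with $\kappa>0$, on a ball centered at $p$. Let $\gamma$ be a unit speed geodesic in this ball and put $D(t)=d(\gamma(t),p)$. The Hessian comparison theorem gives

$$(\cosh\kappa D)''\le\kappa^2\cosh\kappa D,\qquad (D^2/2)''\le1+\kappa D. \tag{3}$$

Let $r=D(0)>0$, and let $\theta$ be the angle between $\gamma'(0)$ and $\exp^{-1}_{\gamma(0)}p$. Integrating the first inequality gives

$$\cosh\kappa D(t)\le\cosh\kappa r\,\cosh\kappa t-\sinh\kappa r\,\sinh\kappa t\,\cos\theta,\qquad t\ge0. \tag{4}$$

### 2.2 Hyperbolic Spaces

We use $a\cdot b$ and $|a|$ for the Euclidean product and norm. For $x=(x_0,\bar x)$ and $y=(y_0,\bar y)$ in $\mathbb R\times\mathbb R^n$, put $\langle x,y\rangle_L=-x_0y_0+\bar x\cdot\bar y$. The hyperbolic space of curvature $-1$ is
$$\mathbb H^n=\{x:\langle x,x\rangle_L=-1,\ x_0>0\},$$
and $\mathbb H^n_\kappa$ is its rescaling to curvature $-\kappa^2$. With $o=(1,0)$ we have $x_0=\cosh d(x,o)$. For a unit tangent vector $v$, we have $\exp_x(tv)=(\cosh t)x+(\sinh t)v$.

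For $W\in\mathbb R^{n+1}$, the function $g=\langle W,\cdot\rangle_L$ has gradient $W+g(x)x$ at $x$. It satisfies $g''=g$ along unit speed geodesics, so it is convex where it is positive. If $\langle W,W\rangle_L=1$, then $[g\le0]$ is a convex half-space, and outside it $g=\sinh\operatorname{dist}(\cdot,[g\le0])$.

The Klein coordinate of $x$ is $z(x)=\bar x/x_0$. It satisfies $|z(x)|^2=1-x_0^{-2}$. For $a\in\mathbb R^n\setminus\{0\}$ and $z=z(x)$, put

$$N(x,a)=\frac{(a\cdot z,\ a)}{\sqrt{|a|^2-(a\cdot z)^2}}. \tag{5}$$

This is a unit tangent vector at $x$, and $\langle N(x,a),y\rangle_L$ has the sign of $a\cdot(z(y)-z)$.

### 2.3 The Subgradient Method

Fix a sequence $\{t_k\}_{k\ge0}$ of positive numbers.

**Subgradient method**
*Initialization:* Take $x^0\in M$.
*Stopping rule:* Given $x^k$, take $s^k\in\partial f(x^k)$. If $s^k=0$, stop.
*Iterative step:* Otherwise, set

$$x^{k+1}=\exp_{x^k}\big(-t_k\,s^k/\|s^k\|\big). \tag{6}$$

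If the method stops, it has found a minimizer. A *subgradient sequence* will always mean an infinite sequence generated by the method. Given $\kappa>0$, we put

$$\Pi_k=\prod_{j<k}\cosh\kappa t_j,\qquad w_k=\frac{\sinh\kappa t_k}{\Pi_{k+1}},$$

so that (2) reads $\sum_kw_k=\infty$.

## 3 Separation and Interpolation on Hadamard Manifolds

We say that a nonzero vector $s\in T_xM$ *separates* $x$ from a set $B$ if $\langle s,\exp_x^{-1}y\rangle\le0$ for all $y\in B$. A nonzero subgradient of $f$ at $x$ separates $x$ from $[f\le f(x)]$.

**Lemma 3.1** *Let $s$ be a unit vector that separates $x$ from $B(p,\delta)$, where $\delta>0$. Put $r=d(x,p)$, let $t\ge0$, and suppose that $\sec\ge-\kappa^2$ on $B(p,2r+t)$. Then $r\ge\delta$, and the angle $\theta$ between $-s$ and $\exp_x^{-1}p$ satisfies*

$$\sinh\kappa r\,\cos\theta\ge\sinh\kappa\delta. \tag{7}$$

*Moreover,*

$$\cosh\kappa d(\exp_x(-ts),p)\le\cosh\kappa r\,\cosh\kappa t-\sinh\kappa\delta\,\sinh\kappa t. \tag{8}$$

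*Proof* If $\langle s,v\rangle>0$, then $\exp_x(\tau v)\notin B(p,\delta)$ for all $\tau>0$. Taking $v=s$ gives $r\ge\delta$. Separation from $p$ gives $\theta\le\pi/2$, and (7) is clear when $\theta=0$.

Let $\theta>0$ and $\alpha\in(\pi/2-\theta,\pi/2)$. Rotate the direction of $\exp_x^{-1}p$ towards $s$ by the angle $\alpha$. This gives a unit vector $v$ with $\langle s,v\rangle>0$. Define $\tau\in(0,r)$ by $\tanh\kappa\tau=\tanh\kappa r\cos\alpha$. By (4),
$$\cosh\kappa\delta<\cosh\kappa d(\exp_x(\tau v),p)\le\big(1+\sinh^2\kappa r\,\sin^2\alpha\big)^{1/2}.$$
Letting $\alpha\downarrow\pi/2-\theta$ proves (7). Inequality (8) follows from (4) and (7). □

**Corollary 3.1** *Suppose that, for $m\le k<m'$, the points $x^k$ satisfy (6), the vector $s^k$ separates $x^k$ from $B(p,\delta)$, and $\sec\ge-\kappa^2$ on $B(p,2d(x^k,p)+t_k)$. Then*

$$\sinh\kappa\delta\sum_{k=m}^{m'-1}w_k\le\frac{\cosh\kappa d(x^m,p)}{\Pi_m}. \tag{9}$$

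*Proof* Apply (8) at step $k$, divide by $\Pi_{k+1}$ and sum. □

The next lemma produces a convex function with prescribed gradient directions at infinitely many points.

**Lemma 3.2** *Let $o\in M$. For $l\ge1$, let $E_l\subset M$ be a finite set, $g_l:M\to\mathbb R$ a continuous function and $R_l\ge1$ a number, with $R_l\to\infty$. Assume that*

(a) *$E_l\subset[g_l>0]$, and $g_l$ is convex along geodesic segments contained in $[g_l>0]$;*

(b) *$g_l\le0$ on $B(o,R_l)\cup E_1\cup\dots\cup E_{l-1}$.*

*Then there are a convex function $f\ge d^2(\cdot,o)$, with equality on $B(o,1)$, and constants $A_l>0$ such that $f=A_lg_l-2$ near $E_l$. If each $g_l$ is $C^\infty$ on $[g_l>0]$, then $f$ is $C^\infty$.*

*Proof* By mollifying the absolute value, take a smooth convex function $\chi$ with $\chi(\tau)=|\tau|$ for $|\tau|\ge1$. Put $\Lambda(a,b)=\frac12(a+b+\chi(a-b))$. This function is smooth, convex and non-decreasing in each variable. It satisfies $\Lambda(a,b)\ge\max\{a,b\}$, with equality if $|a-b|\ge1$.

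Set $f_0=d^2(\cdot,o)$ and $f_l=\Lambda(f_{l-1},A_lg_l-2)$, where $A_l$ is so large that $A_lg_l-2>f_{l-1}+1$ on $E_l$. Then $f_l\ge f_{l-1}\ge0$, and $f_l=A_lg_l-2$ near $E_l$.

On the open set $[A_lg_l<1]$ we have $f_l=f_{l-1}$. On the open set $[g_l>0]$ the function $f_l$ is locally convex if $f_{l-1}$ is. These two sets cover $M$. Hence every $f_l$ is convex by induction, and it is smooth under the additional hypothesis.

By (b), the sequence $\{f_l\}$ is eventually constant on each bounded set, and it is constant on $B(o,1)$. Also by (b), each step after the $l$-th leaves the function unchanged near $E_l$. So $f=\lim f_l$ has the required properties. □

The last lemma allows us to treat stepsizes with no monotonicity or regularity.

**Lemma 3.3** *Let $L_k\to\infty$ and $\sum_k\max\{L_k-L_{k+1},0\}<\infty$. Then there are infinitely many indices $m$, called cuts, such that $L_j<L_k$ whenever $j<m\le k$.*

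*Proof* Consider the union of the points $L_k$ and of the intervals $[L_{k+1},L_k]$ with $L_{k+1}<L_k$. It has finite measure. Given $k_0$, choose $\ell>\max_{k\le k_0}L_k$ outside this union. The sequence never crosses $\ell$ downwards. So the first index $m$ with $L_m>\ell$ is a cut, and $m>k_0$. □

## 4 Stepsizes and Curvature

### 4.1 Curvature Bounded from Below

We begin with the sufficiency of (2).

**Theorem 4.1** *Suppose that $\sec\ge-\kappa^2$ on $M$ and that (2) holds. Let $f:M\to\mathbb R$ be convex and let $\{x^k\}$ be a subgradient sequence. Then:*

(i) *$\liminf f(x^k)=\inf f$.*

(ii) *If, in addition, $t_k\to0$ and $M^*=\arg\min f$ is non-empty and compact, then $\operatorname{dist}(x^k,M^*)\to0$ and $f(x^k)\to\min f$.*

*Proof* (i) Let $\lambda>\inf f$. By continuity, $[f\le\lambda]$ contains a ball $B(p,\delta)$. If $f(x^k)\ge\lambda$ for all large $k$, then $s^k$ separates $x^k$ from this ball for all large $k$. Then (9) contradicts (2).

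(ii) Put $D_k=\operatorname{dist}(x^k,M^*)$ and fix $\varepsilon>0$. Choose $\lambda>\min f$ smaller than the minimum of $f$ on the compact set $[\operatorname{dist}(\cdot,M^*)=\varepsilon]$. By convexity, $f(x^k)\le\lambda$ implies $D_k\le\varepsilon$. Choose $\delta>0$ such that $f\le\lambda$ on $B(p,\delta)$ for all $p\in M^*$.

For large $k$ we have $t_k\le\varepsilon$ and $\cosh(2\kappa\varepsilon)\tanh(\kappa t_k/2)\le\sinh\kappa\delta$. Take such a $k$ with $D_k\le2\varepsilon$. If $f(x^k)\le\lambda$, then $D_{k+1}\le\varepsilon+t_k\le2\varepsilon$. Otherwise, (8) with $p$ the projection of $x^k$ onto $M^*$ gives $D_{k+1}\le D_k$. By (i), $D_k\le\varepsilon$ infinitely often. Hence $D_k\le2\varepsilon$ for all large $k$. Thus $D_k\to0$, and the values converge by continuity. □

The following definition describes the failure that occurs in all our examples.

**Definition 4.1** The stepsizes $\{t_k\}$ *allow escape* on $M$ if there are a point $o$, a convex function $f$ and a subgradient sequence $\{x^k\}$ such that:

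- $f\ge d^2(\cdot,o)$, with equality on $B(o,1)$;
- each $x^k$ lies outside $B(o,1)$ and is a point of differentiability of $f$;
- $d(x^k,o)\to\infty$.

They *allow smooth escape* if $f$ can be taken of class $C^\infty$.

In such an example the sequence is determined by $x^0$, and $f(x^k)\to\infty$. Yet $o$ is the unique minimizer, and the error bound $d(x,o)\le\sqrt{f(x)}$ holds on all of $M$. For $s\in\partial f(x)$ we have $f(x)\le\|s\|\,d(x,o)$. So the KL inequality $\|s\|\ge\sqrt{f(x)}$ also holds globally, as in [8, Theorem 4.1].

**Remark 4.1** To prove escape, it suffices to construct a sequence $x^k\to\infty$ and data as in Lemma 3.2 with the following property. Each $x^k$ lies in some $E_l$, the function $g_l$ is differentiable at $x^k$, and (6) holds with $s^k=\operatorname{grad}g_l(x^k)$. In our constructions $\inf_lR_l$ can be made arbitrarily large. We may therefore rescale the metric and the stepsizes together.

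The next theorem is the main result of the paper.

**Theorem 4.2** *Let $\kappa>0$ and $n\ge3$. Suppose that $\sum_kt_k=\infty$ and that the series in (2) converges. Then $\{t_k\}$ allows smooth escape on $\mathbb H^n_\kappa$.*

*Proof* By Remark 4.1, we take $\kappa=1$ and fix an arbitrary $R\ge1$.

*Step 1: Parameters.* We have $\Pi_k\to\infty$, since otherwise $w_k\ge t_k/\sup_j\Pi_j$ would not be summable. Put $R_0=R$ and $c_0=1/(2\cosh^2R_0)$. Since $\sum_k w_k<\infty$, there is a non-decreasing sequence $\mu_k\to\infty$ with
$$\mu_0\ge9/c_0,\qquad b:=\sum_k\mu_kw_k<\infty.$$
Lemma 3.3 applies to $L_k=\log\Pi_k-\sum_{j<k}\mu_jw_j$. Choose $r_0>0$ such that
$$U:=\cosh r_0\ge21b+10+1/c_0.$$

Put $m_0=0$. For $i\ge1$, define successively
$$R_i=R+r_0+t_0+\dots+t_{m_{i-1}},\qquad c_i=\frac1{2\cosh^2R_i},$$
and choose a cut $m_i>m_{i-1}$ so large that $\mu_{m_i}\ge9/c_i$ and $\Pi_{m_i}\ge1/c_i$. Note that $R_i\to\infty$. We call $I_i=\{k:m_i\le k<m_{i+1}\}$ the $i$-th block.

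*Step 2: The sequence.* Let $e_1,e_2$ be the first two coordinate vectors of $\mathbb R^n$. Put $x^0=(\cosh r_0,(\sinh r_0)e_1)$ and $\omega_0=e_2$, and write $z^k=z(x^k)$.

Suppose that $x^{m_i}$ and a unit vector $\omega_i\perp z^{m_i}$ are given. For $k\in I_i$, let $\sigma_k=1$ if $z^k\cdot\omega_i\ge0$, and $\sigma_k=-1$ otherwise. Define
$$a^k=2z^k+c_i\sigma_k\omega_i\neq0,\qquad N^k=N(x^k,a^k),\qquad x^{k+1}=\exp_{x^k}(-t_kN^k).$$
By (5), the points $z^k$ with $m_i\le k\le m_{i+1}$ lie in the span of $z^{m_i}$ and $\omega_i$. Since $n\ge3$, we can choose a unit vector $\omega_{i+1}$ orthogonal to this span. This defines the whole sequence.

*Step 3: Estimates.* The vectors $X^k=x^k/\Pi_k\in\mathbb R^{n+1}$ satisfy

$$X^{k+1}=X^k-w_kN^k. \tag{10}$$

We prove by induction that the Euclidean norm of $N^k$ satisfies $|N^k|\le\mu_k$. Let $k\in I_i$, and assume the bound for smaller indices. Then $|X^j-X^0|\le b$ for $j\le k$. As $0<\cosh r_0-\sinh r_0<1$, it follows that
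$$|z^j-e_1|\le\frac{1+2b}{U-b}\le\frac1{10},\qquad j\le k.$$
Hence the unit vector $e=z^{m_i}/|z^{m_i}|$ satisfies $z^k\cdot e\ge1/2$. Since $e\perp\omega_i$,
$$|a^k|^2-(a^k\cdot z^k)^2\ge|a^k|^2|z^k|^2-(a^k\cdot z^k)^2=c_i^2\big(|z^k|^2-(z^k\cdot\omega_i)^2\big)\ge\frac{c_i^2}4.$$
As $|a^k|\le3$, formula (5) gives $|N^k|\le6\sqrt2/c_i\le\mu_{m_i}\le\mu_k$. This completes the induction.

Let $v_k=x^k_0/\Pi_k$ be the coordinate of index $0$ of $X^k$. By (10), we have $v_k\ge U-b\ge1/c_0>1$ and $v_k-v_{k+1}\le\mu_kw_k$. Consequently $x_0^k\to\infty$, that is, $d(x^k,o)\to\infty$. Moreover, $x_0^k\ge1/c_i$ for $k\in I_i$, and so

$$|z^k|^2>1-c_i,\qquad k\in I_i. \tag{11}$$

We also have $\log v_k-\log v_{k+1}\le\mu_kw_k$. Thus $\log x_0^k-\log x_0^j\ge L_k-L_j$ for $j<k$. Since $m_i$ is a cut for $i\ge1$,

$$|z^j|<|z^k|\qquad\text{whenever }j<m_i\le k. \tag{12}$$

*Step 4: Ordering the points.* Define
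$$\Phi_i(\zeta)=|\zeta|^2+c_i|\zeta\cdot\omega_i|,\qquad\zeta\in\mathbb R^n.$$
For $k\in I_i$ we have $\Phi_i(\zeta)\ge\Phi_i(z^k)+a^k\cdot(\zeta-z^k)+|\zeta-z^k|^2$. Therefore

$$y\ne x^k\ \text{ and }\ \Phi_i(z(y))\le\Phi_i(z^k)\quad\Longrightarrow\quad\langle N^k,y\rangle_L<0. \tag{13}$$

We claim that $\Phi_i(z(y))<\Phi_i(z^k)$ whenever $y\in B(o,R_i)$ or $y$ is an iterate of an earlier block.

If $y\in B(o,R_i)$, then $|z(y)|^2\le1-2c_i$. So $\Phi_i(z(y))\le1-c_i$, and the claim follows from (11). By the choice of $R_i$, this covers all $x^j$ with $j<m_{i-1}$. If $j\in I_{i-1}$, then $z^j\perp\omega_i$, and (12) gives
$$\Phi_i(z^j)=|z^j|^2<|z^k|^2\le\Phi_i(z^k).$$
This proves the claim.

List the distinct iterates as $y_1,y_2,\dots$, block after block. Within the $i$-th block, list them in non-decreasing order of $\Phi_i$. By (12), a repeated iterate occurs in only one block, so it has the same vector $N^k$ at each occurrence.

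Let $y_l=x^k$ with $k\in I_i$. By (13) and the claim, $\langle N^k,\cdot\rangle_L$ is negative on the compact set $B(o,R_i)\cup\{y_1,\dots,y_{l-1}\}$. For small $\varepsilon_l>0$, the same is true of
$$g_l=\langle N^k-\varepsilon_lx^k,\cdot\rangle_L.$$
This function is smooth, and it is convex where it is positive. It satisfies $g_l(x^k)=\varepsilon_l>0$ and $\operatorname{grad}g_l(x^k)=N^k$. Lemma 3.2 now applies with $E_l=\{y_l\}$ and with the radius $R_i$ attached to $y_l$. By Remark 4.1, the proof is complete. □

**Corollary 4.1** *Let $\kappa>0$ and $n\ge3$. For any sequence of positive stepsizes, the following assertions are equivalent:*

(i) *Condition (2) holds.*

(ii) *On every Hadamard manifold with $\sec\ge-\kappa^2$, every subgradient sequence of every convex function satisfies $\liminf f(x^k)=\inf f$.*

(iii) *On $\mathbb H^n_\kappa$, the same conclusion holds for every $C^\infty$ convex function with a unique minimizer.*

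*Proof* Theorem 4.1 gives (i) ⇒ (ii), and (ii) ⇒ (iii) is clear. Suppose that (i) fails. If $\sum_k t_k=\infty$, then (iii) fails by Theorem 4.2. Otherwise, take $f=d^2(\cdot,o)$ and $d(x^0,o)>\sum_kt_k$. □

**Example 4.1** Let $t_k=c(k+1)^{-\alpha}$ with $c>0$ and $0<\alpha\le1$. All these sequences satisfy (1).

- If $\alpha>1/2$, then $\Pi_k$ is bounded and (2) holds.
- If $\alpha<1/2$, then $\log\Pi_k$ grows like $k^{1-2\alpha}$, and (2) fails for every $c$.
- If $\alpha=1/2$, then $\Pi_k\asymp k^{\kappa^2c^2/2}$ and $w_k\asymp k^{-(1+\kappa^2c^2)/2}$. So (2) holds if and only if $\kappa c\le1$.

**Remark 4.2** The function in Definition 4.1 is not globally Lipschitz, and some such restriction is unavoidable. Suppose that $\sec\ge-\kappa^2$, that $f$ is $G$-Lipschitz and that $M^*$ is non-empty and compact. Then (1) suffices for $D_k=\operatorname{dist}(x^k,M^*)\to0$.

Indeed, given $\varepsilon>0$, convexity gives $\mu>0$ such that $f(x^k)-\min f\ge\mu D_k$ whenever $D_k\ge\varepsilon$. For such $k$, inequality (4) holds with $\cos\theta\ge\mu/G$. Hence $\cosh\kappa D_{k+1}\le(1-c't_k)\cosh\kappa D_k$ for a constant $c'>0$, once $t_k$ is small. By (1), it follows that $D_k\le2\varepsilon$ eventually.

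### 4.2 Symmetric Spaces

Theorem 4.2 uses a third dimension to keep consecutive blocks from constraining each other. If the stepsizes may be chosen, the same effect can be obtained in a plane by varying the amplitude of the zigzag.

**Theorem 4.3** *Suppose that $M$ contains a complete totally geodesic surface of constant negative curvature. Then some sequence satisfying (1) allows escape on $M$.*

*Proof* After rescaling, the surface is $\mathbb H^2$. We use the coordinates
$$(u,y)\mapsto(\cosh y\cosh u,\ \cosh y\sinh u,\ \sinh y),$$
in which the metric is $\cosh^2y\,du^2+dy^2$. Let $o$ be the point $u=y=0$.

All indices $i,j$ below are at least a large integer $i_0$. Let $a(i)\in\{0,\dots,5\}$ be the residue of $i$ modulo $6$. Put
$$h_i=\frac{4^{a(i)}}{\sqrt i},\qquad\beta_i=\frac{h_i}{10},\qquad Q_i=\{(u,y):|\tanh y|\le\beta_i\cosh(u-i+1)\}.$$
The set $Q_i$ is the intersection of two half-planes whose boundaries lie on opposite sides of the axis $y=0$. It is closed and convex in $M$, and it contains the axis. At points of $\mathbb H^2\setminus Q_i$,

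$$\sinh\operatorname{dist}\big((u,y),Q_i\big)=\frac{|\sinh y|-\beta_i\cosh y\,\cosh(u-i+1)}{\sqrt{1-\beta_i^2}}. \tag{14}$$

Define a convex function on $M$ by
$$g_i=\operatorname{dist}(\cdot,Q_i)+\frac{h_i}{1000}\big(d(\cdot,o)-i\big)-\frac{h_i}2.$$
Since $o\in Q_i$, we have $g_i\le0$ on $B(o,\sqrt i/2000)$.

*The sequence.* Call $(u,y)$ an *$i$-point* if $|y|=h_i$ and $i\le u\le i+1.1$. At an $i$-point we have $d(\cdot,o)\ge i$. Also, (14) and $\cosh2.1<4.2$ give $\operatorname{dist}(\cdot,Q_i)>h_i/2$. So $g_i$ is positive and differentiable there, and its gradient is tangent to $\mathbb H^2$.

In the orthonormal frame $(\partial_u/\cosh y,\partial_y)$, formula (14) gives
$$\operatorname{grad}\operatorname{dist}(\cdot,Q_i)=\big(-\beta_i\sinh(u-i+1)(1+o(1)),\ \operatorname{sign}(y)(1+o(1))\big),$$
uniformly over $i$-points as $i\to\infty$.

Consider the unit speed geodesic that leaves an $i$-point in the direction of $-\operatorname{grad}g_i$. Since $\partial_u$ is a Killing field, $P=u'\cosh^2y$ is constant along it. From $1.17<\sinh(u-i+1)<4.03$ at the initial point, we get $h_i/10\le P\le h_i$. Moreover, $(y')^2=1-P^2/\cosh^2y\in[1/4,1]$. Thus $u$ increases, and $y$ moves monotonically across the axis.

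Start at the $i_0$-point $x^0=(i_0,h_{i_0})$. Given an $i_k$-point $x^k=(u_k,y_k)$, put $i_{k+1}=\lfloor u_k\rfloor$. Follow the geodesic associated with $g_{i_k}$ until $y=-\operatorname{sign}(y_k)h_{i_{k+1}}$. Let $x^{k+1}$ be the endpoint and $t_k$ the length. For large $i_0$,
$$h_{i_k}\le t_k\le2(h_{i_k}+h_{i_{k+1}}),\qquad \frac{h_{i_k}^2}{20}\le u_{k+1}-u_k\le\frac1{10}.$$
Hence $x^{k+1}$ is an $i_{k+1}$-point. If $\{u_k\}$ were bounded, its increments would be bounded away from zero, which is impossible. So $u_k\to\infty$. It follows that $t_k\to0$ and $\sum_kt_k=\infty$, and that the sets $E_i=\{x^k:i_k=i\}$ are finite.

*The order.* Order the indices by $\nu(i)=i+18a(i)$, which is injective and tends to infinity. It remains to show that $g_i\le0$ at every $j$-point with $\nu(j)<\nu(i)$.

In this situation $j<i+90$, so $d(\cdot,o)-i\le92$ at the point. It is therefore enough to prove that $\operatorname{dist}(\cdot,Q_i)\le0.3h_i$. Put $m=i-j$. If $m>18$, then
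$$\frac{h_j}{h_i}\le4^5\sqrt{1+m}\le\frac{\cosh(m-2.1)}{10},$$
so the point lies in $Q_i$.

If $m\le18$, then $\nu(j)<\nu(i)$ forces $a(j)\le a(i)$. Also $\sqrt{i/j}\le1.2$ for large $i_0$. There are two cases.

- If $a(j)=a(i)$, then $m\ge6$ and $h_j\le1.2h_i\le\beta_i\cosh3.9$. Again the point lies in $Q_i$.
- If $a(j)<a(i)$, then the distance from the point to the axis is $h_j\le0.3h_i$.

Lemma 3.2 and Remark 4.1 now give the conclusion. □

**Corollary 4.2** *Let $M$ be a symmetric Hadamard manifold. Then (1) guarantees $\liminf f(x^k)=\inf f$ for all convex functions on $M$ if and only if $M$ is flat.*

*Proof* The flat case is the classical theorem. A non-flat symmetric Hadamard manifold contains a totally geodesic hyperbolic plane, obtained from an $\mathfrak{sl}_2(\mathbb R)$-subalgebra attached to a restricted root [13]. So Theorem 4.3 applies. □

For positive definite matrices with the affine-invariant metric, one such plane consists of the matrices $\operatorname{diag}(A,I)$, where $A$ has order two and $\det A=1$.

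### 4.3 Curvature Unbounded from Below

Square-summable, non-summable stepsizes satisfy (2) for every $\kappa$. We now determine how fast the curvature may decrease before they fail. Fix $o\in M$ and write $r=d(\cdot,o)$. Let $K:[0,\infty)\to(0,\infty)$ be continuous and non-decreasing.

**Proposition 4.1** *Suppose that $\dim M\ge2$, that $\sec\le-K(r)^2$ and that $\sum_kt_k=\infty$. Assume that, for some $a>0$, the numbers $\rho_k=a+\frac12\sum_{j<k}t_j$ satisfy*

$$K(\rho_k)\ge\max\{2,\ 8/t_k\},\qquad k\ge0. \tag{15}$$

*Then $\{t_k\}$ allows smooth escape on $M$.*

*Proof* The sphere $[r=\rho_k]$ has nonnegative principal curvatures. By Riccati comparison [9], the larger spheres have principal curvatures at least $K(\rho_k)\tanh\big(K(\rho_k)(r-\rho_k)\big)$. Hence

$$\operatorname{Hess}r\ge h_k\big(\langle\cdot,\cdot\rangle-dr\otimes dr\big)\ \text{ on }[r\ge\rho_k+1],\qquad h_k:=\tfrac34K(\rho_k)\ge\tfrac32. \tag{16}$$

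Take $x^0$ with $r(x^0)\ge a+4$, and write $r_k=r(x^k)$. Suppose that $r_k\ge\rho_k+2$. Choose a unit vector $e^k\perp\operatorname{grad}r(x^k)$, and define $x^{k+1}$ by (6) with
$$s^k=\operatorname{grad}r(x^k)-\tfrac12e^k.$$

Let $\varphi(\tau)$ be the value of $r$ along this geodesic. Then $\varphi'(0)=-2/\sqrt5=-\tanh b$, where $\cosh b=\sqrt5$. As long as $\varphi>r_k-1$, inequality (16) gives $\varphi''\ge h_k(1-\varphi'^2)$. So $\varphi'(\tau)\ge\tanh(h_k\tau-b)$, and
$$\varphi(\tau)\ge r_k+\frac1{h_k}\log\frac{\cosh(h_k\tau-b)}{\sqrt5}.$$
The right-hand side always exceeds $r_k-1$, so this estimate holds for all $\tau\ge0$. Since $b+\log(2\sqrt5)<3$, it gives

$$r_{k+1}>r_k+t_k-\frac3{h_k}\ge r_k+\frac{t_k}2. \tag{17}$$

Thus the construction continues, and $r_k\to\infty$.

For small $\varepsilon_k>0$, put $q^k=\exp_{x^k}(\varepsilon_ke^k)$ and
$$g_k=r+\tfrac12d(\cdot,q^k)-r_k-\tfrac14\varepsilon_k.$$
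This function is convex, with $g_k(x^k)=\varepsilon_k/4$ and $\operatorname{grad}g_k(x^k)=s^k$.

By (17), we have $r_j+\frac12d(x^j,x^k)<r_k$ for $j<k$. We also have $r+\frac12d(\cdot,x^k)\le\frac78r_k$ on $B(o,r_k/4)$, and $r(q^k)=r_k+O(\varepsilon_k^2)$. So, for small $\varepsilon_k$, the function $g_k$ is negative at the earlier iterates, on $B(o,r_k/4)$ and at $q^k$. In particular, it is smooth on $[g_k>0]$. Apply Lemma 3.2 with the iterates in their natural order. □

**Theorem 4.4** *The following assertions hold.*

(i) *Suppose that $\sec\ge-K(r)^2$ and $\int_0^\infty d\rho/K(\rho)=\infty$. Let $\sum_kt_k=\infty$ and $\sum_kt_k^2<\infty$. Then every subgradient sequence of every convex function satisfies $\liminf f(x^k)=\inf f$. It converges to a minimizer if one exists.*

(ii) *Suppose that $\dim M\ge2$, that $\sec\le-K(r)^2$ and that $\int_0^\infty d\rho/K(\rho)<\infty$. Then some non-increasing sequence with $\sum_kt_k=\infty$ and $\sum_kt_k^2<\infty$ allows smooth escape on $M$.*

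*Proof* (i) Consider any sequence satisfying (6) in which $s^k$ separates $x^k$ from a fixed point $p$ for all large $k$. We first show that it is bounded. Put $d_k=d(x^k,p)$, $T=\sup_kt_k$ and
$$\psi(\tau)=1+(\sqrt\tau+T)\,K\big(\sqrt\tau+T+d(o,p)\big).$$
The $k$-th step lies in $B(p,d_k+T)$. Hence the second inequality in (3) gives, for large $k$,

$$d_{k+1}^2\le d_k^2+t_k^2\,\psi(d_k^2). \tag{18}$$

Let $H(\tau)=\int_0^\tau d\sigma/\psi(\sigma)$. Since $\psi$ is non-decreasing, (18) gives $H(d_{k+1}^2)\le H(d_k^2)+t_k^2$. The substitution $\sigma=\rho^2$ and the hypothesis on $K$ show that $H$ is unbounded. So $\{x^k\}$ is bounded.

Next, $s^k$ cannot separate $x^k$ from a fixed ball for all large $k$. If it did, the sequence would be bounded, so Corollary 3.1 would apply with some $\kappa$. This would contradict (2), which holds for every $\kappa$. As in Theorem 4.1(i), we conclude that $\liminf f(x^k)=\inf f$.

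Finally, suppose that a minimizer exists. Then $s^k$ separates $x^k$ from it for every $k$, so the sequence is bounded. It has a cluster point $p$ that is a minimizer. By (18), the sequence $d(x^k,p)$ converges, and its limit is zero.

(ii) The function $K$ is unbounded. Take $\rho_0>0$ with $K(\rho_0)\ge2$, and set
$$t_k=\frac8{K(\rho_k)},\qquad\rho_{k+1}=\rho_k+\frac{t_k}2.$$
Then $\{t_k\}$ is non-increasing and $\rho_k\to\infty$, so $\sum_kt_k=\infty$. Moreover,
$$t_{k+1}^2\le2t_{k+1}(\rho_{k+1}-\rho_k)\le16\int_{\rho_k}^{\rho_{k+1}}\frac{d\rho}{K(\rho)}.$$
Thus $\sum_kt_k^2<\infty$, and Proposition 4.1 applies. □

**Remark 4.3** If $\dim M\ge2$ and the curvature is comparable to $-(1+r)^\gamma$ with $\gamma\ge0$, then all square-summable, non-summable stepsizes work exactly when $\gamma\le2$. The integral in Theorem 4.4 also appears in the classical tests for stochastic completeness [14].

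## 5 Application to Convex Feasibility Problems

Let $f_1,\dots,f_q:M\to\mathbb R$ be convex. We look for a point of
$$C=\bigcap_{i=1}^q[f_i\le0].$$
As in [8], the *Slater condition* means that $C$ has an interior point. The *feasibility method* stops if $x^k\in C$. Otherwise, it chooses any $i$ with $f_i(x^k)>0$ and any $s^k\in\partial f_i(x^k)$, and performs the step (6).

**Theorem 5.1** *Consider feasibility problems that satisfy the Slater condition.*

(i) *Let $\kappa>0$. The feasibility method stops after finitely many iterations, for every such problem on every Hadamard manifold with $\sec\ge-\kappa^2$ and every starting point, if and only if (2) holds.*

(ii) *It always stops after finitely many iterations if $M$ and $\{t_k\}$ are as in Theorem 4.4(i).*

(iii) *For every sequence of stepsizes, there are a Hadamard surface, a problem on it and a starting point for which the method never stops.*

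*In the negative assertions, a single $C^\infty$ constraint whose feasible set is a ball suffices. In (i), the manifold can be $\mathbb H^n_\kappa$ for any $n\ge3$.*

*Proof* Let $B(p,\delta)\subset C$. Until the method stops, $s^k$ is nonzero and separates $x^k$ from this ball. Corollary 3.1 gives the sufficiency in (i), and the proof of Theorem 4.4(i) gives (ii).

For the negative assertions, suppose first that $\sum_kt_k<\infty$. Take the constraint $d^2(\cdot,o)-1\le0$ and start at a distance greater than $1+\sum_kt_k$ from $o$.

Now let $\sum_kt_k=\infty$. If $f$ is as in Definition 4.1, then $[f-1\le0]=B(o,1)$, and the escaping sequence never enters this set. So Theorem 4.2 completes (i).

For (iii), choose a smooth non-decreasing function $K$ that is constant near $0$ and satisfies (15) with $a=1$. This is possible because $\rho_k\to\infty$. Let $J''=K^2J$, with $J(0)=0$ and $J'(0)=1$. The plane with the metric $dr^2+J(r)^2d\vartheta^2$ is a Hadamard surface of curvature $-K(r)^2$. Proposition 4.1 applies to it. □

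Lemma 3.1 also settles the question in [8] on the Slater condition and regularity. For the Euclidean result, see [1].

**Proposition 5.1** *Let $M$ be any Hadamard manifold. Let $C_1,\dots,C_q$ be closed convex sets whose intersection $C$ contains $B(p,\delta)$, with $\delta>0$. Given $\rho\ge\delta$, choose $\kappa>0$ such that $\sec\ge-\kappa^2$ on $B(p,2\rho)$. Then*
$$\operatorname{dist}(x,C)\le\frac{\sinh\kappa\rho}{\sinh\kappa\delta}\,\max_{1\le i\le q}\operatorname{dist}(x,C_i),\qquad x\in B(p,\rho).$$
*In particular, the Slater condition implies bounded linear regularity.*

*Proof* Put $\sigma=\sinh\kappa\rho/\sinh\kappa\delta$, and let $\gamma$ be the unit speed geodesic from $x$ to $p$. At a point $\gamma(\tau)\notin C_i$, the gradient of $\operatorname{dist}(\cdot,C_i)$ is a unit vector that separates $\gamma(\tau)$ from $B(p,\delta)$. By (7), the derivative of $\operatorname{dist}(\gamma(\tau),C_i)$ is at most $-1/\sigma$ there. So $\gamma$ enters $C_i$ by time $\sigma\operatorname{dist}(x,C_i)$. By convexity, it then stays in $C_i$ until it reaches $p$. Taking the largest of these entry times proves the inequality. □

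## 6 Conclusion

We have characterized the prescribed stepsizes for which the normalized subgradient method solves all convex problems on Hadamard manifolds with a given lower curvature bound. The Euclidean rule is insufficient on every non-flat symmetric Hadamard manifold, and square-summability becomes insufficient when the curvature tends to $-\infty$ fast enough. These failures occur even in the presence of a global error bound, the KL inequality and the Slater condition. We have not determined the exact stepsize condition for the hyperbolic plane alone or for an individual symmetric space of higher rank. The case of globally Lipschitz functions with an unbounded solution set is also left open.

## References

1. Beck, A., Teboulle, M.: Convergence rate analysis and error bounds for projection algorithms in convex feasibility problems. Optim. Methods Softw. **18**, 377–394 (2003)
2. Bento, G.C., Cruz Neto, J.X., Lopes, J.O., Melo, I.D.L.: Subgradient methods on manifolds with lower bounded curvature. arXiv:2605.24780 (2026)
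3. Bento, G.C., Melo, J.G.: Subgradient method for convex feasibility on Riemannian manifolds. J. Optim. Theory Appl. **152**, 773–785 (2012)
4. Bolte, J., Daniilidis, A., Ley, O., Mazet, L.: Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity. Trans. Am. Math. Soc. **362**, 3319–3363 (2010)
5. Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. Math. Program. **195**, 553–603 (2022)
6. Bridson, M., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer, Berlin (1999)
7. Criscitiello, C., Boumal, N.: Curvature and complexity: better lower bounds for geodesically convex optimization. In: Conference on Learning Theory (2023)
8. Cruz Neto, J.X., Melo, I.D.L., Sousa, P.A., Souza, J.C.O.: On the relationship between the Kurdyka–Łojasiewicz property and error bounds on Hadamard manifolds. J. Optim. Theory Appl. (2024)
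9. Eschenburg, J.-H., Heintze, E.: Comparison theory for Riccati equations. Manuscripta Math. **68**, 209–214 (1990)
10. Ferreira, O.P., Louzeiro, M.S., Prudente, L.F.: Iteration-complexity of the subgradient method on Riemannian manifolds with lower bounded curvature. Optimization **68**, 713–729 (2019)
11. Ferreira, O.P., Oliveira, P.R.: Subgradient algorithm on Riemannian manifolds. J. Optim. Theory Appl. **97**, 93–104 (1998)
12. Goodwin, A., Lewis, A.S., López-Acedo, G., Nicolae, A.: Stochastic and incremental subgradient methods for convex optimization on Hadamard spaces. arXiv:2412.06730 (2024)
13. Helgason, S.: Differential Geometry, Lie Groups, and Symmetric Spaces. Academic Press, New York (1978)
14. Hsu, E.P.: Stochastic Analysis on Manifolds. American Mathematical Society, Providence (2002)
15. Martínez-Rubio, D., Roux, C., Pokutta, S.: Convergence and trade-offs in Riemannian gradient descent and Riemannian proximal point. arXiv:2403.10429 (2024)
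16. Polyak, B.T.: A general method of solving extremum problems. Soviet Math. Dokl. **8**, 593–597 (1967)
17. Sakai, T.: Riemannian Geometry. American Mathematical Society, Providence (1996)
18. Shor, N.Z.: Minimization Methods for Non-Differentiable Functions. Springer, Berlin (1985)
19. Udriste, C.: Convex Functions and Optimization Methods on Riemannian Manifolds. Kluwer, Dordrecht (1994)
20. Wang, X.M.: Subgradient algorithms on Riemannian manifolds of lower bounded curvatures. Optimization **67**, 179–194 (2018)
21. Wang, X.M., Li, C., Yao, J.C.: Subgradient projection algorithms for convex feasibility on Riemannian manifolds with lower bounded curvatures. J. Optim. Theory Appl. **164**, 202–217 (2015)
22. Zhang, H., Sra, S.: First-order methods for geodesically convex optimization. In: Conference on Learning Theory (2016)
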